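# Linear Aggregative Games with Slightly Unaware Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large game, each player is likely to overlook a few of the others. We ask whether the generalized Nash equilibrium of Halpern and Rêgo is then close to Nash equilibrium. We consider simultaneous-move games in which a player's best response is her own intercept plus a common matrix $B$ times the average move, where $B$ has no real eigenvalue in $[1,\infty)$. Beliefs about others' awareness are assumed to be as accurate as a player's own awareness permits. We show that the answer is yes, uniformly over patterns of unawareness, exactly when no eigenvalue of $B$ has its reciprocal on or inside the Szegő curve. For a symmetric linear Cournot market with best-response slope $-\beta$, the threshold is $\beta=3.5911\ldots$. Above it, a bounded number of overlooked rivals per firm can shut down arbitrarily large markets. If rivals are overlooked independently with probability $\varepsilon$, and the market grows before $\varepsilon$ tends to 0, the threshold is $e^\pi$.

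**Keywords:** Awareness, Generalized Nash Equilibrium, Large Games, Higher-Order Beliefs.

## 1 Introduction

Models of large markets usually take the list of participants to be common knowledge. Yet a firm with a thousand competitors will not have heard of them all. Halpern and Rêgo [2007] provide a framework for such situations. Each player responds optimally in the game she believes is being played. That game specifies which game each of the others believes is being played, and so on. They call the resulting solution *generalized Nash equilibrium*, and name games with many agents as a natural application. One might hope that a little unawareness is harmless in such games, since each overlooked player has negligible influence.

An example shows the difficulty. There are 1000 firms, and each wants to produce $\max(0,1-4\bar x)$, where $\bar x$ is total output divided by 1000. In the unique Nash equilibrium each firm produces $0.2$. Now divide the firms into ten blocks of 100, and let each firm be unaware of the other members of its block. A firm then sees a market of 901 firms, whose Nash output is about $0.22$.

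However, the firm also understands that each rival overlooks the rest of the rival's block. It therefore thinks that the rival sees eight whole blocks, that the rival thinks a third firm sees seven, and so on. The outputs of firms that see $0,1,\dots,9$ whole blocks are approximately
$$0.96,\quad 0.59,\quad 0.51,\quad 0.38,\quad 0.38,\quad 0.23,\quad 0.45,\quad 0,\quad 0.99,\quad 0.$$
The actual firms see nine whole blocks, so nothing is produced.

Our goal is to determine when this can happen with arbitrarily little unawareness. Replace the coefficient 4 by $\beta$. Work on higher-order beliefs suggests that the boundary is $\beta=1$, where best responses stop being a contraction. That is indeed the boundary if firms may hold mistaken beliefs about one another's awareness. In the example, though, every belief is as accurate as its holder's awareness allows. For such beliefs the answer is different.

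- Every sufficiently sparse pattern of unawareness is harmless if and only if $\beta<\beta^*$, where $\beta^*=3.5911\ldots$ solves $\beta\log\beta=\beta+1$.
- Sparse independent random unawareness is harmless in the large-market limit if and only if $\beta<e^\pi=23.14\ldots$.

The first threshold comes from our main theorem, which gives an exact spectral criterion for linear aggregative games with vector-valued moves and a common response matrix. The difficult direction is the positive one. For $1<\beta<\beta^*$, a step of reasoning can magnify an error, and the number of steps is unbounded. We show that the errors nevertheless cancel, whoever overlooks whom. To do so, we express the equilibrium through independence polynomials of graphs and bound these by symmetrization.

Section 2 sets up the model. Section 3 gives the criterion, Section 4 treats random unawareness, and Section 5 treats mistaken beliefs. Sections 6 and 7 discuss related work and open questions. All proofs are in the appendix.

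## 2 Modeling unawareness of other players

We need the Halpern–Rêgo framework only for simultaneous moves. A *game with awareness* based on a game $\Gamma$ has three components:

- a set $\mathcal G$ of games, each a version of $\Gamma$ with some moves possibly removed;
- a distinguished member of $\mathcal G$, the *modeler's game*, which contains all the moves and is the game actually played;
- a map $\mathcal F$ giving, for each $G\in\mathcal G$ and each player, the member of $\mathcal G$ that she believes is being played when she moves in $G$. We call this her *view* in $G$.

If $G$ is one of a player's views, then her view in $G$ is $G$ itself. She has a separate *local strategy* for each of her views. A *generalized Nash equilibrium* is a profile of local strategies such that, for each player $i$ and each view $G$ of $i$, her strategy for $G$ is optimal in $G$ when the others use the strategies for the views they hold in $G$.

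Let $N=\{1,\dots,n\}$ be the set of players, and write $\bar x=\frac1n\sum_j x_j$ and $[t]^+=\max(t,0)$. We study two kinds of underlying game. In both, the move 0 means staying out.

- In a **linear game**, moves lie in $\mathbb R^d$ and
$$u_i(x)=-\|x_i-b_i-B\bar x\|^2 .$$
The norm is Euclidean, $\|b_i\|\le1$, and $B$ is a real $d\times d$ matrix. We assume that $B$ is *regular*, meaning that it has no real eigenvalue in $[1,\infty)$. Mixed strategies are required to have finite variance. The unique Nash equilibrium is $x_i^*=b_i+B(I-B)^{-1}\bar b$.

- In the **market game** with parameter $\beta>0$, moves lie in $[0,1]$ and
$$u_i(x)=x_i\Big(1-\frac{n+\beta}{2n}\,x_i-\frac\beta n\sum_{j\ne i}x_j\Big).$$
This is Cournot competition with differentiated products, normalized so that optimality reads $x_i=[1-\beta\bar x]^+$. The Nash output is $1/(1+\beta)$. A monopolist would produce $n/(n+\beta)$.

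A *pattern* of unawareness is a list $U=(U_1,\dots,U_n)$, where $U_i\subseteq N\setminus\{i\}$ is the set of players whom $i$ overlooks. Overlooking need not be mutual. The *density* of the pattern is
$$\delta(U)=\frac1{n^2}\sum_i|U_i| .$$
For $S\subseteq N$, let $\Gamma_S$ be $\Gamma$ with the players outside $S$ restricted to the move 0.

**Definition 2.1.** The game with awareness $\Gamma^U$ has $\mathcal G=\{\Gamma_S:S\subseteq N\}$ and modeler's game $\Gamma_N$. The view of player $i$ in $\Gamma_S$ is $\Gamma_{S\setminus U_i}$.

Thus $i$ believes that $j$ is aware of $N\setminus(U_i\cup U_j)$. Halpern and Rêgo's condition C2 prevents her from crediting $j$ with awareness that she lacks. Subject to that, her belief is correct, and the same holds at every higher order.

We say that $i$ *holds* $S$ if $i\in S$ and $S\cap U_i=\emptyset$. These sets correspond to the views in which she has a choice to make.

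**Proposition 2.1.** *For a linear game or a market game, $\Gamma^U$ has exactly one generalized Nash equilibrium, and it is pure. In a linear game, a player $i$ who holds $S$ plays $b_i+BX(S)$, where $X$ is the unique solution of*
$$X(S)=\frac1n\sum_{j\in S}\big(b_j+BX(S\setminus U_j)\big),\qquad S\subseteq N. \tag{1}$$
*In a market game she plays $x(S)$, where $x$ is the unique solution of*
$$x(S)=\Big[1-\frac\beta n\sum_{j\in S}x(S\setminus U_j)\Big]^+,\qquad S\subseteq N. \tag{2}$$

We write $x_i^U$ for the move that $i$ actually makes, namely her move when she holds $N\setminus U_i$.

Halpern and Rêgo work with finite games, whereas our move sets are continua. For the market game this is only a convenience.

**Proposition 2.2.** *For each $n$ and $\beta$ there is a finite game, with $n$ firms, $n$ auxiliary players and two moves per player, with the following property. Every pattern $U$ defines a game with awareness based on it, in the exact sense of Halpern and Rêgo. In every generalized Nash equilibrium of that game, a firm that holds $S$ enters with probability $x(S)$.*

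Theorems 3.2 and 4.1 below therefore also hold for finite games, with entry probabilities in place of outputs.

## 3 Robustness to slight unawareness

### 3.1 Linear games

**Definition 3.1.** A regular matrix $B$ is *robust* if for every $\eta>0$ there is an $\varepsilon>0$ with the following property. For every $n$, all intercepts, and every pattern with $\max_i|U_i|\le\varepsilon n$, we have $\max_i\|x_i^U-x_i^*\|\le\eta$.

Let
$$D=\{w\in\mathbb C:\ \operatorname{Re}w\le1,\ |we^{1-w}|\le1\}.$$
This set lies in the closed unit disc. Its boundary is known as the Szegő curve.

**Theorem 3.1.** *A regular matrix $B$ is robust if and only if it has no nonzero eigenvalue $z$ with $1/z\in D$. More precisely:*

*(a) If there is no such eigenvalue, then there is a constant $C$, depending only on $B$, such that for all $n$, all intercepts, all patterns and all $i$,*
$$\|x_i^U-x_i^*\|\le C\big(\delta(U)+|U_i|/n\big).$$

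*(b) If there is such an eigenvalue, then for every $\varepsilon>0$ the quantity $\min_i\|x_i^U-x_i^*\|$ is unbounded over linear games with matrix $B$ and patterns with $\max_i|U_i|\le\varepsilon n$.*

The permitted eigenvalues include the open unit disc, where iterated best responses converge. They also include the negative axis up to, but excluding, $-\beta^*$, and the imaginary axis up to, but excluding, modulus $e$.

To see where the criterion comes from, suppose that all intercepts equal $b$. Expanding (1) formally, a player aware of everyone would play
$$\sum_{T\ge0}p_T\,B^Tb .$$
Here $p_T$ is the probability that, in a uniformly random sequence of $T$ players, no player overlooks a later one. With full awareness $p_T=1$, and this is the possibly divergent series for $(I-B)^{-1}b$. A pattern of unawareness thus acts as a method of summing a geometric series. Theorem 3.1 identifies the region in which all sparse patterns give nearly the right sum.

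The condition that no player overlooks a later one is a constraint on pairs. The sequences that satisfy it can therefore be encoded as independent sets in a graph. For a finite graph $H$ with complex vertex weights $\mu_v$, define
$$Q(H)=\sum_{J\text{ independent}}\ \prod_{v\in J}\mu_v,\qquad \psi(\mu)=\sup_{t>0}\frac{\log|1+t\mu|}{t}.$$
The following inequality supplies the cancellation we need.

**Lemma 3.1.** *For every finite graph and all complex weights, $|Q(H)|\le\exp\sum_v\psi(\mu_v)$.*

The triangle inequality gives this bound with $|\mu_v|$ in place of $\psi(\mu_v)$, which leads only to the contraction condition. For negative weights, $\psi(\mu)=|\mu|/\beta^*$.

Part (b) of the theorem uses the pattern from the introduction. In the *block pattern* $U^{m,g}$, the $n=mg$ players form $m$ blocks of size $g\ge2$, and each overlooks the rest of her block. Each player thus overlooks less than a fraction $1/m$ of the population.

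### 3.2 Markets

In a linear game, a failure of robustness produces unbounded moves. In the market game outputs are bounded. The threshold is the same, and beyond it we can determine the outcome exactly.

**Theorem 3.2.** *Consider the market game with parameter $\beta$.*

*(a) Suppose that $\beta<\beta^*$, and put $C_\beta=\beta^2/(1-\beta/\beta^*)^3$. If $C_\beta\,\delta(U)\le1/(1+\beta)$, then for all $i$,*
$$\Big|x_i^U-\frac1{1+\beta}\Big|\le C_\beta\,\delta(U)+\frac{\beta|U_i|}{n}.$$

*(b) Suppose that $\beta\ge\beta^*$. For every sufficiently large $m$ there is a $g$ such that, under $U^{m,g}$, every firm produces $0$ if $m$ is even, and every firm produces the monopoly output if $m$ is odd.*

*(c) If $\beta>\beta^*$, then $g$ in (b) can be chosen independently of $m$. If $\beta\ge13$, we can take $g=3$.*

So for $\beta\ge13$ it is enough that each firm overlook two rivals, however large the market. Adding three more firms then moves the whole market from one extreme to the other.

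## 4 Random unawareness

Block patterns are highly organized. To see whether disorder removes the effect, let the events $j\in U_i$, for $i\ne j$, be independent with probability $\varepsilon\in(0,1)$. We draw $U$ once and then form $\Gamma^U$.

**Theorem 4.1.** *In the market game, for each $\beta$ and $\varepsilon$ there is a number $y(\beta,\varepsilon)$ such that $\max_i|x_i^U-y(\beta,\varepsilon)|\to0$ in probability as $n\to\infty$.*

*(a) If $\beta<e^\pi$, then $y(\beta,\varepsilon)\to1/(1+\beta)$ as $\varepsilon\to0$.*

*(b) Suppose that $\beta\ge e^\pi$. Fix $\eta\in(0,\frac12)$ and put $\Lambda=\log\beta/\log\frac1{1-\varepsilon}$. For all sufficiently small $\varepsilon$ such that $\Lambda$ is at distance at least $\eta$ from the integers, $y(\beta,\varepsilon)=0$ if $\lfloor\Lambda\rfloor$ is odd, and $y(\beta,\varepsilon)=1$ if $\lfloor\Lambda\rfloor$ is even.*

Each step down the hierarchy of views shrinks the perceived market by a factor $1-\varepsilon$. The number $\Lambda$ is the depth at which the market becomes small enough for best responses to contract. In case (b), the parity of that depth decides actual behavior, although the depth tends to infinity.

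## 5 Mistaken beliefs about awareness

The thresholds above depend on Definition 2.1. To make this precise, let $\mathcal G$ be any countable collection of copies of the games $\Gamma_S$, distinguished if necessary by dummy moves of nature. Write $S(G)$ for the set of firms active in $G$. Let the view $G_i$ of each $i\in S(G)$ be arbitrary, subject to $i\in S(G_i)\subseteq S(G)$ and $(G_i)_i=G_i$. Say that the resulting game has *step size at most $r$* if $|S(G)\setminus S(G_i)|\le r$ for all $G$ and all $i\in S(G)$.

**Proposition 5.1.** *Consider such games based on the market game.*

*(a) If $\beta<1$ and the step size is at most $r$, then in every generalized Nash equilibrium each actual output is within $\frac{\beta}{1-\beta}\cdot\frac rn$ of $1/(1+\beta)$.*

*(b) If $\beta>1$ and $n>2\beta/(\beta-1)$, there is a game with step size at most 1 in whose unique generalized Nash equilibrium all actual outputs are $0$.*

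This is the familiar contraction threshold, and we include it for comparison. For $1<\beta<\beta^*$, slight unawareness can overturn Nash equilibrium when firms are mistaken about one another's awareness, but not when their beliefs are accurate.

## 6 Related Work

The framework and solution concept are those of Halpern and Rêgo [2007]. Their conclusion raises both unawareness of players in large games and the relevance of higher-order unawareness. Feinberg [2005, 2021] also models unawareness of players through nested views, and our move 0 plays the role of his default action. Obtaining higher-order awareness by projection, as Definition 2.1 does, is in the spirit of Heifetz, Meier, and Schipper [2006]. We have not found the limit studied here in this literature.

The closest robustness results concern higher-order beliefs.

- Guesnerie [1992] relates the deducibility of a market equilibrium to stability of iterated best responses. Weinstein and Yildiz [2007] show that a global stability condition makes the effect of high-order beliefs decay exponentially. In our market these conditions correspond to $\beta<1$. Proposition 5.1 adapts this reasoning, with a chain of beliefs in the manner of Rubinstein [1989].
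- Weinstein and Yildiz [2011] show that, in a Cournot game with many firms, small perturbations of beliefs about payoffs can support any output below the monopoly level. They choose the higher-order beliefs freely. In $\Gamma^U$ the entire hierarchy is determined by who overlooks whom. Our negative results need no further freedom, and our positive results hold beyond the contraction region.
- Neuman and Tuschmann [2026] and Cirant and Redaelli [2026] study when distant players can be neglected in sparse network games. Their concern is approximation by a truncated game, rather than a hierarchy of different truncations.

Several of our tools are classical. The proof of Lemma 3.1 is the symmetrization argument of Zykov [1949] and Motzkin and Straus [1965], with $\sum_v\psi(\mu_v)$ as the conserved quantity. Bollobás [1976] applied symmetrization to signed combinations of clique counts. The set $D$ comes from Szegő's [1924] study of partial sums of the exponential series, which appear in our block pattern.

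The constant $e^\pi$ is known in the theory of theta summation. Katsnelson [2014] showed that $\sum_{T\ge0}e^{-\varepsilon T^2}z^T$ tends to $1/(1-z)$ in a heart-shaped domain that reaches $-e^\pi$. The decomposition of the partial theta function that we use also appears in Kostov [2017]. What Theorem 4.1 adds is the reduction of the game to this function and the determination of the constrained equilibrium. Finally, the late onset of oscillation in our opening example resembles delayed period doubling in slowly varying maps [Baesens 1991].

## 7 Conclusion

For linear aggregative games with a common regular response matrix and accurate beliefs about awareness, we have determined exactly when Nash equilibrium survives slight unawareness of other players. The criterion is strictly weaker than stability of iterated best responses, and strictly stronger than uniqueness of equilibrium. Several questions remain.

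- Our cancellation argument uses linearity. We do not know which nonlinear games are robust beyond the contraction region.
- All our players respond to the same average. It would be useful to have a criterion for general networks, where who overlooks whom may be correlated with who affects whom.
- Theorem 4.1 lets $n$ grow before $\varepsilon$ vanishes. The case of $\varepsilon$ of order $1/n$ is open.
- Our firms do not suspect that they have missed anyone. We do not know how awareness of unawareness changes the thresholds.

## A Proofs

We write $\mathrm i$ for the imaginary unit.

### A.1 The equilibrium equations

**Proof of Proposition 2.1.** Each payoff is a strictly concave quadratic in the player's own move. In a linear game this holds because $I-B/n$ is invertible. Best responses are therefore pure and depend only on the means of the others' moves.

Let $x_{i,S}$ be the move of $i$ when she holds $S$, and put $X(S)=\frac1n\sum_{j\in S}x_{j,S\setminus U_j}$. This is the average move in $\Gamma_S$. Optimality is equivalent to $x_{i,S}=b_i+BX(S)$ in a linear game, and to $x_{i,S}=[1-\beta X(S)]^+=:x(S)$ in a market game. So equilibria correspond to solutions of (1) or (2).

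We solve these equations by induction on $|S|$. If $r$ players hold $S$, then $r$ terms of the sum refer to $S$ and the rest refer to proper subsets. In (1), the coefficient of $X(S)$ is $I-\frac rnB$, which is invertible by regularity. Equation (2) has the form $x=[c-\frac{\beta r}nx]^+$, whose unique solution is $[c]^+/(1+\beta r/n)$. ∎

**Proof of Proposition 2.2.** Give each firm $i$ a partner $i'$. Every player chooses a move in $\{0,1\}$, and the payoffs are
$$u_i(a)=a_i(1-2a_{i'}),\qquad u_{i'}(a)=a_{i'}\Big(a_i-1+\frac\beta n\sum_{j\in N}a_j\Big).$$
The players move in a fixed order and observe nothing. In $\Gamma_S$, both $j$ and $j'$ are restricted to 0 when $j\notin S$. In $\Gamma_S$, both $i$ and $i'$ have the view $\Gamma_{S\setminus U_i}$, and their awareness level is its set of histories.

Of Halpern and Rêgo's consistency conditions, C2 holds because $S\setminus U_i\subseteq S$. Conditions C4 and C8 hold because removing $U_i$ twice is the same as removing it once. Condition C9 is witnessed by a history consisting of zeros. The others are immediate, since each $\Gamma_S$ is a product restriction with no moves of nature and one information set per player.

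Suppose that $i$ holds $S$. In an equilibrium, let $p$ be her probability of playing 1, and let $t\le1$ be the expectation of $1-\frac\beta n\sum_ja_j$ in $\Gamma_S$. If $p<t$, then $i'$ plays 0, so $p=1$, a contradiction. If $p>t$, then $i'$ plays 1, so $p=0$. Hence $p=[t]^+$. The numbers $[t]^+$, defined in this way for every $S$, therefore solve (2). ∎

### A.2 The spectral criterion

We first record some properties of $\psi$. By definition, $\psi(0)=0$, $|1+\mu|\le e^{\psi(\mu)}$, and $\psi(c\mu)=c\psi(\mu)$ for $c>0$. For $\mu\ne0$ we have $0<\psi(\mu)\le|\mu|$.

Extend $t^{-1}\log|1+t\mu|$ to $t\in[0,\infty]$ by its limits, $\operatorname{Re}\mu$ at 0 and $0$ at $\infty$. The result is jointly upper semicontinuous in $(t,\mu)$. By compactness, $\psi$ is upper semicontinuous, and
$$\psi(\mu)<1\iff \operatorname{Re}\mu<1\ \text{ and }\ |1+t\mu|<e^t\text{ for all }t>0. \tag{3}$$

**Proof of Lemma 3.1.** We use induction on the number of vertices. Vertices of weight 0 can be deleted. If there are no edges, then $Q(H)=\prod_v(1+\mu_v)$ and the bound follows.

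Otherwise let $uv$ be an edge. No independent set contains both ends, so $Q(H)=Q_0+\mu_uQ_1+\mu_vQ_2$, where $Q_0,Q_1,Q_2$ involve neither weight. Put $p=\psi(\mu_u)/(\psi(\mu_u)+\psi(\mu_v))\in(0,1)$. Then
$$Q(H)=p\Big(Q_0+\frac{\mu_u}{p}Q_1\Big)+(1-p)\Big(Q_0+\frac{\mu_v}{1-p}Q_2\Big).$$
The first bracket is $Q(H-v)$ with the weight of $u$ changed to $\mu_u/p$. Since $\psi(\mu_u/p)=\psi(\mu_u)+\psi(\mu_v)$, the sum of $\psi$ over all vertices is unchanged. The second bracket is similar. Both satisfy the required bound by induction, and so does their convex combination. ∎

Fix a pattern $U$. Define an operator on complex functions of subsets of $N$ by
$$(Lh)(S)=\frac1n\sum_{j\in S}h(S\setminus U_j).$$
It is triangular with respect to inclusion, with diagonal entries in $[0,1]$. Hence
$$f_S(z)=\big((I-zL)^{-1}\mathbf 1\big)(S)$$
is a rational function whose poles lie in $[1,\infty)$.

**Lemma A.1.** *Suppose that $z\in\mathbb C\setminus[1,\infty)$, $\operatorname{Re}\omega=1$, and $\psi(z\omega)\le\kappa<1$. Then for all $S$,*
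$$\Big|f_S(z)-\frac1{1-z|S|/n}\Big|\le\frac{|z|^2|\omega|^3}{(1-\kappa)^3}\,\delta(U).$$

**Proof.** Put $\rho=|S|/n$ and $Z_S(\mu)=(e^{\mu L}\mathbf 1)(S)$. We claim that for all $\mu\in\mathbb C$,
$$|Z_S(\mu)|\le e^{\psi(\mu)},\qquad |Z_S(\mu)-e^{\rho\mu}|\le\tfrac12\,\delta(U)\,|\mu|^2e^{\psi(\mu)}. \tag{4}$$

For a positive integer $M$, form a graph $H$ on $S\times\{1,\dots,M\}$, giving each vertex the weight $\mu/(nM)$. It has two kinds of edges:

- $(j,s)$ is joined to $(k,s)$ whenever $j\ne k$;
- $(j,s)$ is joined to $(k,t)$ whenever $s<t$ and $k\in U_j$.

The number $n^T(L^T\mathbf 1)(S)$ counts the sequences $(j_1,\dots,j_T)\in S^T$ in which no player overlooks a later one. An independent set of size $T$ amounts to such a sequence together with a choice of $T$ distinct second coordinates. Thus
$$Q(H)=\sum_T\binom MT\Big(\frac\mu M\Big)^T(L^T\mathbf 1)(S)=\Big(\big(I+\tfrac\mu ML\big)^M\mathbf 1\Big)(S).$$
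By Lemma 3.1, every graph on a subset of these weighted vertices has $|Q|\le e^{\psi(\mu)}$.

Let $H_0$ contain only the edges of the first kind, so that $Q(H_0)=(1+\rho\mu/M)^M$. Add the edges of the second kind one at a time. Adding $uv$ subtracts $\mu_u\mu_vQ(H')$, where $H'$ is the current graph with $u$, $v$ and their neighbors deleted. There are at most $\binom M2n^2\delta(U)$ such edges, so
$$|Q(H)-Q(H_0)|\le\tfrac12\,\delta(U)\,|\mu|^2e^{\psi(\mu)}.$$
Letting $M\to\infty$ proves (4).

By (4), the integral
$$h(S)=\omega\int_0^\infty e^{-\omega t}Z_S(z\omega t)\,dt$$
converges for every $S$, and its integrand decays exponentially. Integration by parts gives $h=\mathbf 1+zLh$, so $h(S)=f_S(z)$. Since $\operatorname{Re}(z\omega)<1$, we also have $\omega\int_0^\infty e^{-\omega t}e^{\rho z\omega t}\,dt=1/(1-z\rho)$. By (4), the difference between these integrals has modulus at most
$$\tfrac12\,\delta(U)\,|z|^2|\omega|^3\int_0^\infty t^2e^{-(1-\kappa)t}\,dt,$$
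which is the stated bound. ∎

**Lemma A.2.** *If $z=0$ or $1/z\notin D$, there is an $\omega$ with $\operatorname{Re}\omega=1$ and $\psi(z\omega)<1$.*

**Proof.** The case $z=0$ is trivial. Otherwise put $w=1/z$, $v=w-1$ and $\Phi(u)=\log|u|-\operatorname{Re}u$. If $\operatorname{Re}\omega=1$, then
$$\log|1+tz\omega|-t=\Phi(w+t\omega)-\Phi(w).$$
By (3), we need this expression to be negative for all $t>0$ and to have negative derivative at $t=0$. Writing $p=v+t\omega$, its derivative is
$$-\frac{\operatorname{Re}(\omega p)+|p|^2}{|1+p|^2}. \tag{5}$$
By conjugation we may assume that $\operatorname{Im}v\ge0$.

Suppose first that $\operatorname{Re}v+\operatorname{Im}v>0$, and take $\omega=1-\mathrm i$. Then $\operatorname{Re}(\omega p)=\operatorname{Re}v+\operatorname{Im}v>0$ for all $t$. In particular $p\ne-1$, and (5) is negative throughout.

Suppose instead that $\operatorname{Re}v+\operatorname{Im}v\le0$. Then $\operatorname{Re}w\le1$, so $w\notin D$ gives $\Phi(w)>\Phi(1)$. Hence $v\neq0$ and $\operatorname{Re}v<0$. Take $\omega=v/\operatorname{Re}v$. We have $|\operatorname{Im}\omega|\le1$, and therefore
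$$r_0:=-\operatorname{Re}(\omega^2)/|\omega|^2\le0.$$
Along the ray, $p=r\omega$ with $r=\operatorname{Re}v+t$, and (5) has the sign of $-r(r-r_0)$. So $\Phi(1+r\omega)$ decreases for $r<r_0$, increases for $r_0<r<0$, and decreases for $r>0$. The point $1+r\omega$ can vanish only if $\omega=1$ and $r=r_0=-1$, where $\Phi=-\infty$.

It follows that $\Phi(1+r\omega)\le\Phi(1)<\Phi(w)$ for all $r\ge r_0$. The ray must therefore start at some $r<r_0$, where the derivative is negative. It stays below $\Phi(w)$ thereafter. ∎

**Proof of Theorem 3.1.** For part (a), use Lemma A.2 to choose an $\omega$ for each eigenvalue of $B$. By upper semicontinuity, we can surround the eigenvalues by disjoint closed discs that avoid $[1,\infty)$ and on which the corresponding $\psi(z\omega)$ is at most some $\kappa<1$. These choices depend only on $B$.

For $z$ in the discs and $\rho\in[0,1]$, the number $1-z\rho$ is bounded away from 0. Lemma A.1 therefore bounds $|f_S(z)-(1-z)^{-1}|$ on the discs by a constant times $\delta(U)+1-|S|/n$. Integrating against $(zI-B)^{-1}$ around their boundaries gives
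$$\|f_S(B)-(I-B)^{-1}\|\le C_1\big(\delta(U)+1-|S|/n\big), \tag{6}$$
where $C_1$ depends only on $B$.

Let $V_k=\{j:k\in U_j\}$, let $\chi_k(S)$ be the indicator of $k\in S$, and put $h_k(S)=\chi_k(S)f_{S\setminus V_k}(z)$. Then
$$(Lh_k)(S)=\chi_k(S)\,\frac1n\sum_{j\in S\setminus V_k}f_{(S\setminus V_k)\setminus U_j}(z),$$
so $h_k-zLh_k=\chi_k$. Substituting $B$ for $z$ in these rational identities shows that the solution of (1) is
$$X(S)=\frac1n\sum_{k\in S}f_{S\setminus V_k}(B)\,b_k.$$
Take $S=N\setminus U_i$. Since $\sum_k|V_k|=n^2\delta(U)$, inequality (6) yields
$$\|X(S)-(I-B)^{-1}\bar b\|\le C_1\Big(2\delta(U)+\frac{|U_i|}n\Big)+\|(I-B)^{-1}\|\,\frac{|U_i|}n.$$
Multiplying by $\|B\|$ proves (a).

For part (b), let $z$ be an eigenvalue with $w=1/z\in D$, and let $\xi$ be a left eigenvector for it. Give all players the same real unit intercept $b$, chosen so that $\xi b\ne0$. Use the pattern $U^{m,g}$.

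Say that $S$ has *type $k$* if it contains $k$ whole blocks and exactly one member of each other block. For such an $S$ and $j\in S$, the set $S\setminus U_j$ has type $k-1$ if $j$ lies in a whole block, and equals $S$ otherwise. By (1) and induction, $b+BX(S)$ depends only on the type. Its values $x_0,\dots,x_m$ satisfy
$$x_k=b+B\Big(\frac km\,x_{k-1}+\frac{m-k}n\,x_k\Big), \tag{7}$$
where the term in $x_{k-1}$ is absent for $k=0$. Every player actually plays $x_{m-1}$.

Fix $m$ and let $g\to\infty$. By (7), $\xi x_m\to P_m(z)\,\xi b$, where
$$P_m(z)=\sum_{T=0}^m\frac{m!\,z^T}{(m-T)!\,m^T}=\frac{m!\,e^{mw}}{(mw)^m}-\sum_{j\ge1}\frac{m!\,m^j}{(m+j)!}\,w^j .$$
Since $w\in D$, we have $|w|\le e^{\operatorname{Re}w-1}\le1$. Equality $|w|=1$ would force $w=1$, which regularity excludes. So the last sum has modulus at most $|w|/(1-|w|)$. By Stirling's inequality, the term before it has modulus at least $\sqrt{2\pi m}\,|we^{1-w}|^{-m}\ge\sqrt{2\pi m}$. Hence
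$$|P_m(z)|\to\infty\quad\text{as }m\to\infty. \tag{8}$$
Finally, $\xi x_m=\xi b+z\,\xi x_{m-1}$. Taking $m\ge1/\varepsilon$ large, and then $g$ large, makes $\|x_{m-1}\|$ arbitrarily large. The Nash move $(I-B)^{-1}b$ stays fixed. ∎

### A.3 Markets

**Proof of Theorem 3.2.** The function $t^{-1}\log|1-t|$ is nonpositive for $0<t\le2$. On $t>2$ it is maximized where $\log(t-1)=t/(t-1)$, that is, at $t=1+\beta^*$. Its value there is $1/\beta^*$. So $\psi(-\beta)=\beta/\beta^*$.

For part (a), Lemma A.1 with $\omega=1$ gives
$$\Big|f_S(-\beta)-\frac1{1+\beta|S|/n}\Big|\le C_\beta\,\delta(U)\le\frac1{1+\beta}.$$
All the numbers $f_S(-\beta)$ are therefore nonnegative, so they solve (2). Now take $S=N\setminus U_i$, and note that $\rho\mapsto1/(1+\beta\rho)$ is $\beta$-Lipschitz on $[0,1]$.

For parts (b) and (c), use $U^{m,g}$. For $S$ of type $k$, write $\ell_k=f_S(-\beta)$ and $y_k=x(S)$. With $c_k=1/(1+\beta(m-k)/n)$, we have $\ell_0=y_0=c_0$ and
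$$\ell_k=c_k\Big(1-\frac{\beta k}m\,\ell_{k-1}\Big),\qquad y_k=c_k\Big[1-\frac{\beta k}m\,y_{k-1}\Big]^+.$$
Moreover,
$$\ell_k=\int_0^\infty e^{-s}W_k(s)\,ds,\qquad W_k(s)=t^{m-k}(1-g+gt)^k,\quad t=e^{-\beta s/n}. \tag{9}$$
Indeed, $W_k$ is bounded, $W_k(0)=1$, and $W_k'=-\frac\beta n\big((m-k)W_k+kg\,W_{k-1}\big)$. Integration by parts shows that the integrals satisfy the recursion for $\ell_k$.

*Claim: if $\ell_k<0$ for some $k\le m-1$, then the outputs are as stated in (b).*

Let $k_0$ be the least such $k$. It is odd, by (9). We have $y_k=\ell_k$ for $k<k_0$, and $y_{k_0}=0$. Since $y_{k_0-1}\le c_{k_0-1}$, the inequality $\beta kc_{k-1}/m\ge1$ holds at $k=k_0$. As $c_k$ is increasing, it holds for all larger $k$. From $k_0$ onward, therefore, $y_k=0$ for odd $k$ and $y_k=c_k$ for even $k$. The actual output is $y_{m-1}$, and $c_{m-1}=n/(n+\beta)$. This proves the claim.

If $\beta\ge\beta^*$, then $\log\beta\ge1+1/\beta$, so $-1/\beta\in D$. By (8), for all large $m$ there is a $g$ with $|\ell_m|>1+\beta$. If $\ell_0,\dots,\ell_{m-1}$ were all nonnegative, they would lie in $[0,1]$, and $|\ell_m|=|1-\beta\ell_{m-1}|\le1+\beta$. So the claim applies, which proves (b).

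For (c), put
$$\phi(\sigma)=e^{-\sigma}\big(g-1-ge^{-\beta\sigma/g}\big),$$
and let $k$ be the odd member of $\{m-2,m-1\}$. The part of (9) where the integrand is positive contributes at most 1. Substituting $s=m\sigma$ in the rest gives
$$\ell_k\le1-m\int_{\{\sigma>0:\ \phi(\sigma)>0\}}e^{-2\sigma(1+\beta/g)}\,\phi(\sigma)^k\,d\sigma .$$
If $g$ is fixed and $\phi$ exceeds 1 somewhere, the right side tends to $-\infty$ with $m$, and the claim applies.

As $g\to\infty$, we have $\phi(1+1/\beta)\to\beta e^{-1-1/\beta}$, which exceeds 1 when $\beta>\beta^*$. So a suitable fixed $g$ exists. For $g=3$ and $\beta\ge13$, choose $\sigma$ with $e^{-\beta\sigma/3}=1/8$. Then $\phi(\sigma)\ge\frac{13}8\cdot8^{-3/13}>1$, because $(13/8)^{13}>512$. ∎

### A.4 Random patterns

**Proof of Theorem 4.1.** Put $q=1-\varepsilon=e^{-\tau}$ and $z_k=\beta q^k$. The partial theta function
$$\theta(z)=\sum_{T\ge0}(-z)^Tq^{T(T-1)/2}$$
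satisfies $\theta(z)=1-z\,\theta(qz)$. For $0\le z\le1$ the series alternates with nonincreasing terms, so $0\le\theta(z)\le1$.

Set $y_k=\theta(z_k)$ whenever $z_k\le1$, and define the earlier $y_k$ by
$$y_k=[1-z_ky_{k+1}]^+. \tag{10}$$
Then (10) holds for every $k\ge1$. Put $y(\beta,\varepsilon)=y_1$.

*The large-market limit.* Fix $K$. For $J\subseteq N$, let $S_J=N\setminus\bigcup_{j\in J}U_j$. The players outside $J$ belong to $S_J$ independently, each with probability $q^{|J|}$. By Hoeffding's inequality and a union bound, with probability tending to 1,
$$\big|\,|S_J|/n-q^{|J|}\big|\le n^{-1/3}\quad\text{whenever }1\le|J|\le K.$$
Let $E_k=\max_{|J|=k}|x(S_J)-y_k|\le1$. We have $S_J\setminus U_j=S_{J\cup\{j\}}$, and at most $K$ terms of the sum in (2) have $j\in J$. On the event above, comparing (2) with (10) gives, for $k<K$,
$$E_k\le z_kE_{k+1}+\beta\big(2n^{-1/3}+K/n\big).$$
Thus $E_1\le z_1\cdots z_{K-1}+o(1)$. The product tends to 0 as $K\to\infty$. Since $E_1=\max_i|x_i^U-y_1|$, this proves convergence in probability.

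*Estimates for $\theta$.* Let $\Delta(z)=\theta(z)-1/(1+z)$. For $0\le z\le1$, the functional equation gives $|\Delta(z)|\le z|\Delta(qz)|+\varepsilon$. Iterating,
$$\sup_{0\le z\le1}|\Delta(z)|\le\varepsilon\sum_{T\ge0}q^{T(T-1)/2}=O(\sqrt\varepsilon). \tag{11}$$
For $z\ge1$, let $\Theta(z)$ be the series for $\theta(z)$ summed over all $T\in\mathbb Z$. Reindexing the terms with $T<0$ gives
$$\theta(z)=\Theta(z)+1-\theta(q/z). \tag{12}$$
The term $1-\theta(q/z)$ lies in $[0,1]$. By (11), it tends to $1/(1+z)$ uniformly in $z\ge1$ as $\varepsilon\to0$.

With $a=\log z+\tau/2$, Poisson summation gives
$$\Theta(z)=\sum_{T\in\mathbb Z}(-1)^Te^{aT-\tau T^2/2}=2\sqrt{\frac{2\pi}\tau}\sum_{r=1,3,5,\dots}e^{(a^2-\pi^2r^2)/(2\tau)}\cos\frac{\pi ra}\tau .$$
Separating the term $r=1$, we obtain, uniformly in $z\ge1$ as $\tau\to0$,
$$\Theta(z)=2\sqrt{\frac{2\pi}\tau}\;e^{(a^2-\pi^2)/(2\tau)}\Big(-\sin\frac{\pi\log z}\tau+O\big(e^{-4\pi^2/\tau}\big)\Big). \tag{13}$$

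*Part (a).* If $\beta<e^\pi$, then (13) tends to 0 uniformly on $[1,\beta]$. By (11) and (12), $\theta(z)\to1/(1+z)$ uniformly on $[0,\beta]$. In particular, $\theta$ is positive there for small $\varepsilon$. Hence $y_k=\theta(z_k)$ for all $k$, and $y_1\to1/(1+\beta)$.

*Part (b).* We have $(\log z_k)/\tau=\Lambda-k$ and $|\sin\pi\Lambda|\ge\sin\pi\eta$. For small $\varepsilon$, (13) therefore shows that whenever $z_k\ge1$,
$$\Theta(z_k)<0\iff k\equiv\lfloor\Lambda\rfloor\pmod 2. \tag{14}$$
For $k\in\{1,2\}$ we have $a\ge\pi-3\tau/2$, so $(a^2-\pi^2)/(2\tau)\ge-3\pi/2$ for small $\tau$. Hence $|\Theta(z_k)|\to\infty$ for these two values of $k$. By (12) and (14), one of $\theta(z_1)$ and $\theta(z_2)$ is negative when $\varepsilon$ is small.

Let $k_0$ be the largest index with $\theta(z_{k_0})<0$. Then $z_{k_0}>1$, and (12) gives $\Theta(z_{k_0})<0$. So $k_0\equiv\lfloor\Lambda\rfloor\pmod2$. By backward induction, $y_k=\theta(z_k)$ for $k>k_0$, and $y_{k_0}=0$. Since $z_k>1$ for all $k\le k_0$, equation (10) makes $y_{k_0},y_{k_0-1},\dots,y_1$ alternate between 0 and 1. Thus $y_1=0$ if $k_0$ is odd, and $y_1=1$ if $k_0$ is even. ∎

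### A.5 Mistaken beliefs

**Proof of Proposition 5.1.** For part (a), argue as in Proposition 2.1. An equilibrium gives numbers $x(G)\in[0,1]$ satisfying
$$x(G)=\Big[1-\frac\beta n\sum_{j\in S(G)}x(G_j)\Big]^+,$$
and an active firm with view $G$ produces $x(G)$. Put $h(G)=1/(1+\beta|S(G)|/n)$ and $E=\sup_G|x(G)-h(G)|$. Since $|h(G_j)-h(G)|\le\beta r/n$, we get $E\le\beta(E+\beta r/n)$. Each actual output is therefore within $E+\beta r/n\le\frac{\beta}{1-\beta}\cdot\frac rn$ of $1/(1+\beta)$.

For part (b), let $G^{i,0}$ be a copy of $\Gamma_{N\setminus\{i+1\}}$, with indices modulo $n$, in which every firm's view is $G^{i,0}$. For $k\ge1$, let $G^{i,k}$ be a copy of $\Gamma_N$ in which $i$ has the view $G^{i,k}$ and each $j\ne i$ has the view $G^{j,k-1}$. The output $y_k$ of $i$ in $G^{i,k}$ is uniquely determined by
$$y_0=\frac1{1+\beta(n-1)/n},\qquad y_k=\frac n{n+\beta}\Big[1-\frac{\beta(n-1)}n\,y_{k-1}\Big]^+.$$
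While these outputs are positive, each step multiplies the nonzero distance from $1/(1+\beta)$ by $\beta(n-1)/(n+\beta)>1$. Since outputs are bounded, $y_K=0$ for some $K$. Keep the games with $k\le K$, and give each firm $i$ the view $G^{i,K}$ in the modeler's game. ∎
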